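\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\detect}{Detect}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Static Error Detection for the Repetition Code over a Cycle:\\ A Short Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let each vertex of a cycle of length $n\ge 3$ hold a string of $m$ bits, and suppose that the vertices test these strings for equality with a static deterministic protocol. Shangguan and Tamo deduced from the graph removal lemma that, for fixed $n$, the number of transmitted bits must exceed $nm/2$ by an amount that tends to infinity with $m$.

We give a short, self-contained proof of their theorem. It examines only the three least used edges of the cycle, and it replaces the removal lemma by a direct count of the points of a square that are covered by a growing family of rectangles. The same count proves the $(6,3)$-theorem of Ruzsa and Szemer\'edi, in its induced matching form.
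\end{abstract}

\section{Introduction}

Let $C_n$ be the cycle on $n\ge3$ vertices, let $Q=\{0,1\}^m$, and let $Rep=\{(x,\ldots,x):x\in Q\}\subseteq Q^n$ be the repetition code. In the problem $\detect(C_n,Rep)$, every vertex receives one coordinate of a vector $\vec{x}\in Q^n$, and the vertices exchange messages along the edges to find out whether $\vec{x}\in Rep$. All protocols in this paper are deterministic and \emph{static}, meaning that the schedule of messages is the same for all inputs. The least number of bits sent by such a protocol, divided by $m$, is written $|\detect(C_n,Rep)|$.

For fixed $n$ and $m\to\infty$, the results of Alon, Efremenko and Sudakov \cite{AES} give
\[
n/2\le|\detect(C_n,Rep)|\le n/2+o(1).
\]
Shangguan and Tamo \cite{ST} extended the question to general codes and to error correction. Their deepest result, and the only one of their lower bounds whose proof is not elementary, says that $nm/2+O(1)$ bits do not suffice on the cycle. This is the result that we reprove.

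\begin{theorem}[\cite{ST}, Theorem 4.2]\label{main}
There is a function $s$ with $m\cdot s(m)\to\infty$ as $m\to\infty$ such that $|\detect(C_n,Rep)|\ge n/2+s(m)$ for every $n\ge3$.
\end{theorem}

The proof in \cite{ST} turns a protocol into an $n$-partite graph and applies the colored removal lemma for $n$-cycles. Ours is simpler in two respects.

\begin{itemize}
\item Three edges are enough. Any three edges cut the cycle into three paths, which behave like the vertices of a triangle (see Lemma \ref{three}). The length of the cycle thus plays no part in the combinatorial argument, and the excess over $nm/2$ that we obtain is $(n-2)w(m)$, where $w(m)\to\infty$ does not depend on $n$.

\item The remaining statement is the induced matching theorem of Ruzsa and Szemer\'edi \cite{RS}, and we prove it by counting alone (see Lemma \ref{cover}). The argument has no regular pairs, no counting lemma, and no energy or entropy function. It does not use the Cauchy--Schwarz inequality or any other convexity estimate.
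\end{itemize}

Theorem \ref{main} specifies no rate of growth. Our proof gives $w(m)=\Omega(\log\log^*m)$, where $\log^*$ is the iterated logarithm. This is slower than the rate $\Omega(\log^*m)$ that one gets by quoting Fox's bound \cite{Fox} for the removal lemma.

\medskip
{\it Related work.} Graphs of Ruzsa--Szemer\'edi type are used in \cite{AES} to build protocols. The idea of extracting such a structure from an arbitrary protocol is from \cite[Theorem 4.1]{ST}, and Lemma \ref{three} is a three-party version of that cut-and-paste argument.

The original proof of the Ruzsa--Szemer\'edi theorem iterates an early form of the regularity lemma (see \cite{CF} for the history), and the textbook proof \cite{KS} applies its modern form \cite{Sz}. Fox \cite{Fox} replaced the regularity lemma by an entropy increment. The simplified version of his proof by Conlon and Fox \cite[Section 2.2]{CF} combines an iterated weak regularity lemma, a counting lemma, a shattering lemma and a defect form of Jensen's inequality. Moshkovitz and Shapira \cite{MS} also rely on weak regularity and entropy. The recent short proof of a removal-type statement by Lim \cite{Lim} establishes a regularity lemma by sampling and an energy increment. These arguments all prove more general results than the one needed here.

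Two ingredients of our proof are borrowed from the regularity method. Discarding the edges of a matching that meets a class in few points is a step of the textbook proof, and refining a partition by one witness for each pair of classes goes back to Szemer\'edi \cite{Sz}. The simplification, which we have not seen elsewhere, is to take as witnesses the rectangles spanned by the matchings themselves, and to measure progress by the size of their union.

\section{Preliminaries}

Logarithms are to base $2$, and $[N]=\{1,\ldots,N\}$. We use the model of \cite{ST}. A \emph{static protocol} is a fixed sequence of rounds. In each round a prescribed vertex sends a prescribed neighbor a binary string of prescribed length, computed from its own symbol and the messages it has received so far. The \emph{transcript} of an edge is the sequence of messages that cross it, in either direction. The \emph{view} of a vertex consists of its symbol and the transcripts of its two edges.

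A protocol \emph{solves} $\detect(C_n,Rep)$ if, on every input, some vertex can tell from its view whether the input is a codeword. This vertex may depend on the input. We need only the following consequence: if on input $\vec{x}$ each vertex has a view that it also has on some codeword, then $\vec{x}$ is a codeword.

\begin{lemma}\label{three}
Fix a static protocol that solves $\detect(C_n,Rep)$, and three distinct edges $e,f,g$ of $C_n$. For $x\in Q$, let $a(x),b(x),c(x)$ be the transcripts of $e,f,g$ on the input $(x,\ldots,x)$. Then for all $x,y,z$,
\begin{equation}\label{star}
a(x)=a(y),\quad b(x)=b(z),\quad c(y)=c(z)\qquad\Longrightarrow\qquad x=y=z.
\end{equation}
\end{lemma}

\begin{proof}
Assume the three equalities on the left. Deleting $e,f,g$ leaves three paths, each with at least one vertex. Give the symbol $x$ to the vertices of the path between $e$ and $f$, give $y$ to those of the path between $e$ and $g$, and give $z$ to those of the path between $f$ and $g$.

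We show by induction on the rounds that every vertex sends and receives the same messages as in its \emph{constant run}, the run in which all vertices hold its symbol. By the induction hypothesis, the sender in a given round sends the message of its constant run. If the receiver is on the same path, it has the same constant run. Otherwise the message crosses $e$, $f$ or $g$, and by assumption the two constant runs agree on that edge. This completes the induction. Each vertex therefore has a view that it has on a codeword, so the input is a codeword and $x=y=z$.
\end{proof}

Setting $y=z$, $x=z$ or $x=y$ in \eqref{star} shows that, for any three maps satisfying \eqref{star},
\begin{equation}\label{two}
\text{any two of the values $a(x),b(x),c(x)$ determine $x$.}
\end{equation}

\section{The lower bound for the repetition code - A covering argument}

Define $T(0)=0$ and $T(j+1)=T(j)+4^{T(j)}$. Let $r(m)$ be the largest positive integer $r$ with $rT(r^3)\le2^{m/2}$, and put
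\[
w(m)=\max\{0,\ \tfrac12\log r(m)-1\}.
\]
The integer $r(m)$ exists because $T(1)=1$. Every fixed $r$ satisfies the inequality for large $m$, so $w(m)\to\infty$. Hence Theorem \ref{main} follows, with $s(m)=w(m)/m$, from the next statement.

\begin{theorem}\label{explicit}
For all $n\ge3$ and $m\ge1$, every static protocol that solves $\detect(C_n,Rep)$ transmits at least $nm/2+(n-2)w(m)$ bits.
\end{theorem}

The proof rests on the following form of the Ruzsa--Szemer\'edi theorem, which we prove from scratch.

\begin{lemma}\label{cover}
Let $r$ and $N$ be positive integers with $N\ge rT(r^3)$, and let $X$ be a finite set. If $a,b,c:X\to[N]$ satisfy \eqref{star}, then $|X|\le4N^2/r$.
\end{lemma}

\begin{proof}
By \eqref{two} we may identify $x\in X$ with the point $(a(x),b(x))$ of the square $[N]^2$. Call $c(x)$ its \emph{color}. Again by \eqref{two}, points of the same color lie in distinct rows and in distinct columns. Let $A_\gamma$ and $B_\gamma$ be the sets of rows and of columns that contain a point of color $\gamma$. By \eqref{star},
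\begin{equation}\label{induced}
\text{every point of $X$ in the rectangle $A_\gamma\times B_\gamma$ has color $\gamma$.}
\end{equation}
For a set $W\subseteq[N]$ of colors, let $U(W)=\bigcup_{\gamma\in W}A_\gamma\times B_\gamma$. Suppose that $|X|>4N^2/r$.

\medskip
\noindent\textbf{Claim.} {\it If $|W|\le N/r$, then one can add at most $4^{|W|}$ colors to $W$ so that $|U(W)|$ grows by more than $N^2/r^3$.}
\medskip

The claim gives a contradiction. Start from $W=\emptyset$. After $j\le r^3$ applications we have $|W|\le T(j)\le N/r$, so the claim can be applied $r^3$ times. This yields a subset of $[N]^2$ with more than $N^2$ points.

To prove the claim, divide the rows into at most $2^{|W|}$ classes according to which of the sets $A_\gamma$, $\gamma\in W$, contain them. Divide the columns in the same way, using the sets $B_\gamma$. This cuts the square into at most $4^{|W|}$ \emph{blocks} $I\times J$, each of which lies inside $U(W)$ or is disjoint from it. Call a point of $X$, with color $\gamma$ and block $I\times J$, \emph{good} if
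\[
\gamma\notin W,\qquad |A_\gamma\cap I|\ge|I|/r,\qquad |B_\gamma\cap J|\ge|J|/r.
\]

Each of these conditions fails for at most $N^2/r$ points of $X$. For the first, this holds because a color has at most $N$ points and $|W|\le N/r$. For the second, note that exactly $|A_\gamma\cap I|$ points of color $\gamma$ have their row in $I$, so the number of failures is at most $\sum_{\gamma\in[N]}\sum_I|I|/r=N^2/r$. The third is symmetric to the second. Thus there are more than $N^2/r$ good points, and so the blocks that contain a good point have total size greater than $N^2/r$.

In each such block $I\times J$, choose one good point. Its color $\gamma$ is not in $W$, so by \eqref{induced} the point is outside $U(W)$, and hence the whole block is outside $U(W)$. On the other hand, $A_\gamma\times B_\gamma$ covers at least $|I||J|/r^2$ points of the block. Adding the colors of all the chosen points to $W$ therefore increases $|U(W)|$ by more than $N^2/r^3$, as claimed.
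\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{explicit}}]
Let $\ell_1\le\cdots\le\ell_n$ be the numbers of bits carried by the $n$ edges. Apply Lemma \ref{three} to the edges that carry $\ell_1,\ell_2,\ell_3$ bits. After relabeling the transcripts, we obtain maps $a,b,c:Q\to[N]$ satisfying \eqref{star}, where $N=2^{\ell_3}$.

By \eqref{two} we have $\ell_1+\ell_2\ge m$, so $\ell_3\ge m/2$ and $N\ge2^{m/2}$. Lemma \ref{cover} therefore applies with $r=r(m)$ and gives $2^m\le4\cdot2^{2\ell_3}/r(m)$. Together these bounds say that $\ell_3\ge m/2+w(m)$. Consequently
\[
\sum_{i=1}^n\ell_i\ \ge\ m+(n-2)\ell_3\ \ge\ nm/2+(n-2)w(m).\qedhere
\]
\end{proof}

\section{Concluding remarks and open problems}

We close with three remarks, none of which is used in the proof above.

\begin{itemize}
\item[(1)] The Ruzsa--Szemer\'edi theorem cannot be bypassed, because Theorem \ref{main} implies it. Let $a,b,c:X\to[N]$ satisfy \eqref{star}, put $m=\lfloor\log|X|\rfloor$, and identify $Q$ with a subset of $X$. Suppose that the vertices of a triangle hold $x,y,z$. The first sends $a(x)$ to the second and $b(x)$ to the third. The second sends the third $c(y)$, and one bit telling whether $a(x)=a(y)$. By \eqref{star}, the third vertex now knows whether $x=y=z$. The cost is $3\lceil\log N\rceil+1$ bits, so the case $n=3$ of Theorem \ref{main} forces $|X|=o(N^2)$.

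\item[(2)] The numbers $u_j=2T(j)+3$ satisfy $u_{j+1}\le2^{u_j}$, so $\log^*T(j)\le j+O(1)$. It follows that $r(m)=\Omega((\log^*m)^{1/3})$ and $w(m)\ge\frac16\log\log^*m-O(1)$. Fox's theorem \cite{Fox} improves the conclusion of Lemma \ref{cover} to $|X|\le N^2/2^{\Omega(\log^*N)}$. With this bound, the proof of Theorem \ref{explicit} gives an excess of $\Omega(n\log^*m)$ bits. Can an equally simple covering argument reach Fox's bound?

\item[(3)] For fixed $n$, the protocol of \cite{AES} uses $nm/2+O(\sqrt m)$ bits. The true order of the excess is unknown. For $n=3$, Lemma \ref{three} and remark (1) show that finding it amounts to finding the order of $\log(N^2/|X|)$ for the largest $X$ allowed by \eqref{star}, which is the Ruzsa--Szemer\'edi problem.
\end{itemize}

\end{document}
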